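# Dynamic, Batched and Online Scheduling: a Sharp Threshold for Amortized Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $R||\sum w_jC_j$ when jobs both arrive and depart, and the assignment must stay close to optimal for the jobs currently present. Jobs may be moved, and the *recourse* is the amortized number of moves per arrival. We show that $4$, the optimal competitive ratio without departures or moves, is a sharp threshold. A deterministic polynomial-time algorithm attains ratio $4+\varepsilon$ with recourse $O(\varepsilon^{-2})$. For every small fixed $\varepsilon>0$, the recourse necessary and sufficient for ratio $4-\varepsilon$ is $n^{\Theta(\varepsilon^{3/2})}$, where $n$ is a known bound on the number of jobs present and running time is not restricted. The lower bound applies even to randomized algorithms that know the future.

The algorithms come from two black-box reductions, valid for every monotone supermodular cost with a subadditive $r$-th root for some constant $r$. Up to a factor $1+\varepsilon$, the ratio of any online algorithm can be kept under departures with constant recourse. The ratio of any algorithm that receives its jobs in $k$ batches can be kept with recourse $O(n^{1/k})$.

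For deterministic algorithms of unrestricted running time, we prove a converse in two congestion models: weighted completion times, and weighted polynomial latencies. If $1/k\le\theta<1/(k-1)$, then the best ratio with recourse $O(n^\theta)$ is exactly the best $k$-batch ratio. For latencies of degree $d$, the deterministic threshold between constant and polynomial recourse is $(2^{1/(d+1)}-1)^{-(d+1)}$.

## 1 Introduction

Selfish behaviour, local search and online algorithms are three ways of assigning jobs to machines through simple individual decisions. Kashaev [Kas25] showed that for weighted completion times, all three can be analyzed by fitting vectors to the dual of one semidefinite program. The ratios, however, differ. Equilibria of suitable coordination mechanisms are within $2.618$ or $2.133$ of the optimum [CCG+11], and suitable local optima are within $2.618$ or $1.809$ [CM22, CGV17]. The greedy online algorithm has ratio $4$ [GMUX20], and no online algorithm does better [BK25].

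The smaller ratios rely on jobs changing machines as often as they like, whereas an online algorithm never moves a job. A system whose population keeps changing lies between these extremes. It has to revise old decisions, because the jobs that caused them may have left, but each revision is disruptive. This raises the question of how many moves each ratio costs.

We answer this question. With departures, a constant number of moves per job recovers the online ratio up to any $\varepsilon$, and every smaller ratio costs polynomially many moves. The polynomial range is governed by an intermediate model, in which jobs arrive in a bounded number of batches.

### Our contributions

Our first contribution is a reduction from dynamic to online algorithms (Theorem 3). It applies to monotone supermodular costs with a subadditive $r$-th root. These include weighted completion times in the congestion model of [Kas25], and weighted congestion with polynomial latencies. The online algorithm is a black box and may be randomized, in which case the input is fixed in advance. Its ratio grows by a factor $1+\varepsilon$, and the recourse is $O_r(\varepsilon^{-r})$. This bound does not depend on the number of jobs or resources, or on the range of the processing times. It also holds when each job has its own migration cost.

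A second reduction turns a $k$-batch algorithm into a dynamic one with recourse $O(n^{1/k})$, given a bound $n$ on the number of jobs present (Theorem 6). For deterministic algorithms in the two congestion models, we show that any ratio below the best $k$-batch ratio needs recourse $\Omega(n^{1/(k-1)})$ (Theorem 11). When running time is unrestricted, the best ratio is therefore a step function of the exponent of the recourse, and its values are the batch ratios.

For weighted completion times we determine how fast these steps approach $4$. A vector fitting with a different multiplier for each batch shows that local search within each of $k$ batches has ratio $4-\Omega(k^{-2/3})$ (Theorem 8). A lower bound of the same order holds on restricted identical machines, against randomized algorithms that know the whole input (Theorem 10). This gives the exponent $\Theta(\varepsilon^{3/2})$. In particular, any process that restores one of the equilibria or local optima above after every update must sometimes make polynomially many moves per arrival.

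All recourse bounds in this paper are amortized.

### Further related work

Greedy is optimal among deterministic online algorithms for $\ell_r$ load balancing [AAG+95, Car08]. Randomization helps for the squared $\ell_2$ norm [Car08, BK25], where the best ratio we know of is $4.69$ [HPYZ26]. Theorem 3 carries these ratios over to the dynamic setting. Temporary jobs without moves were studied in [AAER03] for the makespan, and in [AEE06] for $\ell_r$ norms on identical machines.

Work on load balancing with recourse has concentrated on the makespan [Wes00, AAPW01, GKS14, KLS23]. Awerbuch et al. [AAPW01] allow departures and obtain a logarithmic ratio with logarithmic recourse. Krishnaswamy, Li and Suriyanarayana [KLS23] prove that with departures, makespan ratio $\alpha$ needs recourse $n^{\Omega(1/\alpha)}$ even offline. This is the closest precedent for our lower bounds. We know of no published constant ratio with subpolynomial recourse for fully dynamic $R||\sum w_jC_j$. Near-optimal solutions that change slowly are also the main tool of [LST16] for games with a changing population.

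Several of our ingredients have precedents. Price levels, lazy deletions and the rebuilding of a range of levels are used for dynamic set cover [GKKP17, BHN19, SU23]. Periodic rebuilding at nested scales goes back to [BS80]. Nested sets of machines are a standard source of online lower bounds [ANR95, BK25]. Online algorithms with $k$ batches were studied for matching in [FN21]. The scalar inequality behind Section 5 is related to Doob's inequality for martingales of finite length [Cox84].

## 2 Preliminaries

**Problem format.** Each job $j$ has a finite strategy set $\mathcal S_j$. An *item* is a pair $(j,i)$ with $i\in\mathcal S_j$, and an *assignment* of a set of jobs contains one item per job. A cost function $C$ is defined on finite multisets of items, with $C(\emptyset)=0$. Copies of an item behave as separate jobs. We write $\mathrm{OPT}(J)$ for the least cost of an assignment of $J$, and set
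$$C(a\mid A):=C(A+a)-C(A),\qquad m_j(A):=\min_{i\in\mathcal S_j}C((j,i)\mid A).$$

**Online, batched and dynamic algorithms.** An *online* algorithm receives jobs one at a time and assigns each irrevocably. A *$k$-batch* algorithm receives $k$ possibly empty sets of jobs, one after another, and assigns each set irrevocably. Such an algorithm has ratio $\rho$ if its expected final cost is at most $\rho$ times the optimum.

A *dynamic* algorithm receives a sequence of updates, each being the arrival or departure of one job. Departures are part of the input and are not announced in advance. After each update, the algorithm holds an assignment of the set $J$ of jobs present. It has ratio $\rho$ if its expected cost is always at most $\rho\,\mathrm{OPT}(J)$. A *move* is a change of strategy by one job. The algorithm has *recourse* $R$ if, up to any time, the expected number of moves is at most $R$ times the number of arrivals.

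For randomized algorithms, the input is fixed in advance. When a bound mentions $n$, at most $n$ jobs are present at any time and the algorithm is given $n$.

**Weighted completion times.** In the congestion model of [Kas25], strategies are subsets of a finite resource set $E$. Job $j$ has weight $w_j>0$ and processing times $p_{ej}\ge0$. Every resource orders its jobs by increasing Smith ratio $\delta_{ej}=p_{ej}/w_j$. The cost is the weighted sum of completion times, summed over resources. Singleton strategies give $R||\sum w_jC_j$.

Following [CCG+11, Kas25], associate with the item $a=(j,i)$ the nonnegative function
$$v_a(e,t):=w_j\,\mathbb 1_{\{e\in i\}}\mathbb 1_{\{t\le\delta_{ej}\}}$$
in $L^2(E\times\mathbb R_+)$. Let $\eta_a:=\|v_a\|^2=\sum_{e\in i}w_jp_{ej}$, and let $V(A)$ and $\eta(A)$ be the sums of $v_a$ and $\eta_a$ over $a\in A$. Then
$$C(A)=\tfrac12\|V(A)\|^2+\tfrac12\eta(A),\qquad C(a\mid A)=\eta_a+\langle v_a,V(A)\rangle. \tag{1}$$
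The greedy algorithm gives each arriving job a strategy of least marginal cost. It has ratio $4$ in this model [Kas25].

**Polynomial latencies.** In the second congestion model, a job using resource $e$ adds $w_{ej}\ge 0$ to its load $\ell_e$. Latencies are polynomials of degree at most $d\ge1$ with nonnegative coefficients. The cost is therefore $\sum_e\sum_{u=1}^{d+1}a_{eu}\ell_e^u$ with $a_{eu}\ge0$.

**Regular costs.** Let $r\ge1$ and $\nu(A):=C(A)^{1/r}$. We call $C$ *$r$-regular* if

- (R1) $0\le C(a\mid A)\le C(a\mid B)$ whenever $A\subseteq B$;
- (R2) $\nu(A+B)\le\nu(A)+\nu(B)$ for all $A,B$.

**Lemma 1.** *The weighted completion time cost is $2$-regular. The cost for latencies of degree at most $d$ is $(d+1)$-regular.*

*Proof.* For the first cost, (R1) follows from (1). Property (R2) follows from $C(A+B)=C(A)+C(B)+\langle V(A),V(B)\rangle$ and $\|V(A)\|^2\le2C(A)$.

For the second cost, (R1) follows from convexity. With $r=d+1$, the number $\nu(A)$ is the $\ell_r$ norm of the vector with entries $a_{eu}^{1/r}\ell_e^{u/r}$. Each entry is subadditive in the load, so Minkowski's inequality gives (R2). ∎

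The next lemma is the only lower bound on the optimum that the reductions use. Put $\Lambda:=r\,16^r$.

**Lemma 2.** *Let $C$ be $r$-regular, let $Z$ be a multiset of items, and let $\omega:=\mathrm{OPT}(J)^{1/r}$. Then*
$$\sum_{j\in J}m_j(Z)\le(\nu(Z)+\omega)^r-\nu(Z)^r. \tag{2}$$
*Consequently, if $W\ge 0$ satisfies $\nu(Z)\le3W^{1/r}$ and $\sum_{j\in J}m_j(Z)\ge4^{-r}W$, then $W^{1/r}\le\Lambda\omega$.*

*Proof.* Let $X^*$ be an optimal assignment of $J$. By (R1),
$$\sum_{j\in J} m_j(Z)\le\sum_{a\in X^*}C(a\mid Z)\le C(Z+X^*)-C(Z),$$
and (R2) gives (2). For the second claim we may assume $W^{1/r}>\omega$. The right side of (2) is then at most $r\omega(4W^{1/r})^{r-1}$. Comparing this with $4^{-r}W$ gives the claim. ∎

If $X$ is the greedy assignment, then $C(X)\le\sum_jm_j(X)$. So (2) recovers the bound of [AAG+95] on the greedy ratio:
$$\gamma_r:=(2^{1/r}-1)^{-r}.$$

**Outline of the paper.** Sections 3 and 4 contain the two reductions. Section 5 analyzes local search in batches, and Section 6 proves the lower bounds. Section 7 combines these results.

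## 3 From online algorithms to dynamic algorithms

**Theorem 3.** *Let $C$ be $r$-regular, let $\mathcal A$ be an online algorithm with ratio $\rho$, and let $0<\varepsilon\le1$. There is a dynamic algorithm with ratio $\rho(1+3\varepsilon)^r$ and recourse $3(\Lambda/\varepsilon)^r$. It is deterministic if $\mathcal A$ is.*

*More generally, suppose that moving job $j$ costs $\kappa_j>0$, revealed on arrival. Then the total cost of the moves is at most $3(\Lambda/\varepsilon)^r\sum_j\kappa_j$, where the sum is over the jobs that have arrived.*

### 3.1 High-level view of the approach

We maintain a sequence of jobs that changes only at its end, and run $\mathcal A$ on it. Departed jobs remain in the sequence for a while, and new jobs wait outside it for a while. The task is to keep both groups negligible compared with the optimum.

To this end we keep an auxiliary solution, the *scaffold*, in which jobs are sorted by price and cheap jobs ignore expensive ones. The scaffold only needs to be accurate within a constant factor. Its main difficulty is that new cheap jobs may collide with older expensive ones. Lemma 5 bounds the effect of these collisions.

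If $m_j(\emptyset)=0$, then by (R2) job $j$ has a strategy that never adds any cost. We assign such jobs permanently and ignore them.

### 3.2 The scaffold

Let $\tau_b:=4^{rb}$ for $b\in\mathbb Z$, and let $\alpha:=(\varepsilon/\Lambda)^r$. The scaffold $Z$ is a set of items, each with an integer *level*. It contains one item for every job present, and some *dead* items of departed jobs. Let $Z_{\le b}$ be the set of items of level at most $b$.

Job $j$ is *affordable at level $b$* if $m_j(Z_{\le b})\le\kappa_j\tau_b$. To *place* it there is to add, at level $b$, an item attaining this minimum. Since $m_j(\emptyset)>0$ and $Z$ is finite, there is always a lowest affordable level.

Each level $c$ has a *debt* $\beta_c$, initially zero. Let $\lambda_c$ be the sum of $\kappa_j$ over the present jobs at level $c$.

> **When $j$ arrives:** place $j$ at its lowest affordable level $a$, and call its item *fresh*. For every nonempty level $c\ge a$, add $\kappa_j2^{-r(c-a)}$ to $\beta_c$.
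>
> **When $j$ departs:** declare its item dead, leave it in $Z$, and add $\kappa_j$ to the debt of its level.
>
> **After either step:** if some nonempty level $b$ satisfies $\sum_{c\ge b}\beta_c>\alpha\sum_{c\ge b}\lambda_c$, then *rebuild* from the lowest such $b$:
> 1. Remove all items of level at least $b$, and reset the debts of these levels to zero.
> 2. For $a=b,b+1,\dots$: while some present job without an item is affordable at level $a$, place it there and call its item *settled*.

Define
$$W:=\sum_c\tau_c\lambda_c,\qquad\Gamma:=\sum_c\tau_c\beta_c.$$
Call a subset of $Z$ *sorted* if its levels are nondecreasing when its items are listed in order of placement.

**Lemma 4.** *The following hold after every update.*

1. *A present job is not affordable at any level below its own.*
2. *$\Gamma\le\alpha W$.*
3. *The settled items form a sorted set.*
4. *Every sorted set $A$ satisfies $C(A)\le\sum_{(j,i)\in A}\kappa_j\tau_{\mathrm{level}(j)}$.*

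*Proof.* (1) This holds when a job arrives. The set $Z_{\le a}$ loses items only in a rebuild from a level at most $a$, and such a rebuild removes every job above level $a$. So by (R1) the statement persists until the job is removed.

Suppose the job is placed again in a rebuild from $b$. For levels below $b$, the statement is inherited. For the other levels below its new one, it holds because the loop at that level ended without placing the job.

(2) We claim that $\sum_{c\ge b}\beta_c\le\alpha\sum_{c\ge b}\lambda_c$ for every $b\in\mathbb Z$. Empty levels have no debt, so this is clear if there is no rebuild. A rebuild from $b_0$ clears all debts at levels $b_0$ and above. For $b<b_0$, it leaves $\sum_{c\ge b}\lambda_c$ unchanged and does not increase any debt. The claim then follows from the minimality of $b_0$. Multiply by $\tau_b-\tau_{b-1}$ and sum over $b\in\mathbb Z$.

(3) After the removal step of a rebuild from $b$, all remaining items have level below $b$. New settled items are then added in nondecreasing order of level, starting from $b$.

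(4) When an item of $A$ was placed at level $b$, all earlier items of $A$ belonged to $Z_{\le b}$. By (R1), its marginal cost over them is at most $\kappa_j\tau_b$. Sum these bounds. ∎

The fresh items need not be sorted. However, they split into sorted sets with geometrically decreasing cost bounds.

**Lemma 5.** *The set $F$ of fresh items in $Z$, dead or not, satisfies $\nu(F)\le2\Gamma^{1/r}$.*

*Proof.* The *reach* of $a\in F$ is the highest level of an item of $F$ placed no later than $a$. Reach is nondecreasing in the order of placement. For $g\ge0$, let $F_g$ consist of the items whose reach exceeds their level by exactly $g$. Then $F_g$ is sorted.

Let $(j,i)\in F_g$ have reach $c$. Level $c$ contains an item placed no later than $(j,i)$. So this level was nonempty when $j$ was placed, and it has not been cleared since. Hence $\beta_c$ still includes the charge $\kappa_j2^{-rg}$ made by $j$. Since
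$$\kappa_j\tau_{c-g}=2^{-rg}\cdot\tau_c\,\kappa_j2^{-rg},$$
Lemma 4(4) gives $C(F_g)\le2^{-rg}\Gamma$. By (R2), $\nu(F)\le\sum_{g\ge0}2^{-g}\Gamma^{1/r}=2\Gamma^{1/r}$. ∎

### 3.3 The dynamic algorithm

*Proof of Theorem 3.* Let $\sigma$ be the sequence of jobs with settled items, dead or not, in order of placement. We run $\mathcal A$ on $\sigma$. By Lemma 4(3), a rebuild removes a suffix of $\sigma$ and then appends jobs. When this happens, we return $\mathcal A$ to its state at the end of the surviving prefix and continue from there.

The scaffold does not depend on the choices of $\mathcal A$. So at any fixed time, these choices are distributed as in a single run on the current $\sigma$.

The output is as follows. A present job with a settled item uses the strategy chosen by $\mathcal A$. A present job with a fresh item uses the strategy of that item.

*Recourse.* Jobs move only in rebuilds. A rebuild from $b$ costs at most $\sum_{c\ge b}\lambda_c$, which is less than $1/\alpha$ times the debt it clears. Job $j$ creates debt at most $2\kappa_j$ on arrival and $\kappa_j$ on departure. The total cost of the moves is thus at most $(3/\alpha)\sum_j\kappa_j$.

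*Ratio.* Let $J$ be the set of present jobs and let $\omega=\mathrm{OPT}(J)^{1/r}$. Let $S$ be the set of settled items, and $D\subseteq S$ the set of dead ones. The departure charge of a dead item remains as long as the item does. Lemma 4 therefore gives
$$C(D)\le\Gamma,\qquad C(S)\le W+\Gamma\le(1+\alpha)W.$$
Since $\alpha\le2^{-r}$, Lemma 5 yields $\nu(Z)\le\nu(S)+\nu(F)\le3W^{1/r}$.

By Lemma 4(1), a present job at level $b$ has $m_j(Z)\ge m_j(Z_{\le b-1})>4^{-r}\kappa_j\tau_b$. Hence $\sum_{j\in J}m_j(Z)\ge4^{-r}W$. Lemma 2 now gives $W^{1/r}\le\Lambda\omega$, and so
$$\Gamma^{1/r}\le\alpha^{1/r}\Lambda\omega=\varepsilon\omega.$$

The jobs of $\sigma$ can be assigned by combining $D$ with part of an optimal assignment of $J$. Thus $\mathrm{OPT}(\sigma)^{1/r}\le(1+\varepsilon)\omega$. The output $X$ is contained in the union of $F$ and the assignment made by $\mathcal A$. By (R2) and Minkowski's inequality,
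$$(\mathbb E\,C(X))^{1/r}\le\rho^{1/r}(1+\varepsilon)\omega+2\varepsilon\omega\le\rho^{1/r}(1+3\varepsilon)\omega.\qquad∎$$

**Remark.** Apart from running $\mathcal A$, the algorithm only computes cheapest strategies $m_j(\cdot)$. In both congestion models, with fixed degree, it therefore takes polynomial time whenever strategies are listed explicitly or are the paths of a network.

## 4 From batch algorithms to dynamic algorithms

With polynomial recourse, the jobs can be kept in a bounded number of batches. We choose each batch so that losing a few of its jobs has little effect.

**Theorem 6.** *Let $C$ be $r$-regular, let $\mathcal A$ be a $k$-batch algorithm with ratio $\rho$, and let $0<\varepsilon\le1$. There is a dynamic algorithm with ratio $\rho(1+\varepsilon)^r$ and recourse $O_{k,r,\varepsilon}(n^{1/k})$. It is deterministic if $\mathcal A$ is.*

*Proof.* Let $N:=\lceil n^{1/k}\rceil$, $T_h:=N^{k-h}$ and $B:=\lceil(k\Lambda/\varepsilon)^r\rceil$. We maintain disjoint batches $J_1,\dots,J_k$, initially empty. After update $t$, we recompute in increasing order all batches $h$ for which $T_h$ divides $t$. These form a suffix that includes batch $k$. A departed job stays in its batch until that batch is recomputed.

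To compute $J_h$, let $U$ be the set of present jobs outside $J_1,\dots,J_{h-1}$. If $h=k$, set $J_k:=U$. Otherwise start with $Z=\emptyset$. While more than $BT_h$ jobs of $U$ remain unchosen, choose one with the smallest $m_j(Z)$ and add its cheapest item to $Z$. Let $J_h$ be the set of chosen jobs.

We run $\mathcal A$ on $J_1,\dots,J_k$, rolling it back whenever a suffix changes. Every present job follows the choice of $\mathcal A$.

*Recourse.* For $h\ge2$, at most $BT_{h-1}$ jobs were left over when $J_{h-1}$ was computed, and fewer than $T_{h-1}$ have arrived since. So $|J_h|\le(B+1)NT_h$. For $h=1$ the same bound holds because $n\le NT_1$. Batch $h$ is recomputed once every $T_h$ updates. There are thus at most $k(B+1)N$ moves per update on average, and at most two updates per arrival.

*Ratio.* Fix a time, and let $\omega$ be the $r$-th root of the current optimum. Consider a nonempty batch $J_h$ with $h<k$, together with the sets $U$ and $Z$ from its last computation.

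By (R1), the marginal costs paid during that computation are nondecreasing. Let $\tau$ be the last one. For a chosen job, let $y_j$ be the marginal cost it paid. For each of the $BT_h$ unchosen jobs, let $y_j:=\tau$. Then $y_j\le\min\{\tau,m_j(Z)\}$ for all $j\in U$, and
$$W:=\sum_{j\in U}y_j=C(Z)+\tau BT_h.$$

Fewer than $T_h$ jobs have departed since the computation. The jobs of $U$ that are still present therefore have $\sum_j m_j(Z)\ge W-\tau T_h\ge W/2$. By Lemma 2, $W^{1/r}\le\Lambda\omega$.

By (R1), the items in $Z$ of the departed jobs of $J_h$ have joint cost at most $\tau T_h\le W/B\le(\varepsilon\omega/k)^r$. Batch $k$ contains no departed jobs. Applying (R2) over the batches gives
$$\mathrm{OPT}(J_1\cup\dots\cup J_k)^{1/r}\le(1+\varepsilon)\omega.$$
The batches do not depend on the choices of $\mathcal A$, so its guarantee applies and proves the theorem. ∎

## 5 Analyzing local search in batches

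We now turn to weighted completion times. When a batch arrives, we assign it arbitrarily. We then move single jobs of that batch for as long as this decreases the total cost. We call this algorithm *batch local search*.

We use the following case of weak duality for the semidefinite program of [Kas25]. Suppose that numbers $y_j$ and a vector $v_0$ satisfy
$$y_j\le\tfrac12\eta_a+\langle v_0,v_a\rangle\qquad\text{for every item }a=(j,i). \tag{3}$$
Then $\mathrm{OPT}\ge\sum_jy_j-\frac12\|v_0\|^2$. Indeed, summing (3) over an optimal assignment $X^*$ gives
$$\sum_jy_j\le\tfrac12\eta(X^*)+\tfrac12\|V(X^*)\|^2+\tfrac12\|v_0\|^2.$$

The fittings in [Kas25] use one multiplier for all jobs. Here the multiplier decreases slowly from batch to batch. Define
$$\Delta:=\tfrac14k^{-1/3},\qquad c_h:=2-\Delta\Big(1+\frac hk\Big),\qquad\rho:=\frac4{1+2\Delta^2}.$$
Since $\Delta\le1/4$, for $1\le h\le k$ we have
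$$\tfrac32\le 2-2\Delta\le c_h\le2-\Delta\le\rho/2.$$
Moreover, $c_h-c_{h+1}=\Delta/k=64\Delta^4$. We first prove the scalar inequality that these constants satisfy.

**Lemma 7.** *Let $0=L_0\le L_1\le\dots\le L_k$ and $D_g:=L_g-L_{g-1}$. Then*
$$2\sum_{g=1}^kc_gD_gL_g\ \ge\ L_k^2+\sum_{g=1}^kD_g^2+\frac1\rho\max_h\,(c_hL_h)^2.$$

*Proof.* Let $h$ attain the maximum. Since $2D_gL_g=L_g^2-L_{g-1}^2+D_g^2$, we must show that
$$\sum_{g}\Big[c_g(L_g^2-L_{g-1}^2)+(c_g-1)D_g^2\Big]\ge L_k^2+\frac{c_h^2}{\rho}L_h^2.$$
The terms with $g>h$ sum to at least $L_k^2-L_h^2$. By summation by parts and $c_g\ge3/2$, the terms with $g\le h$ sum to at least
$$c_hL_h^2+\sum_{g\le h}\Big(64\Delta^4L_{g-1}^2+\tfrac12D_g^2\Big).$$
We have $64\Delta^4L_{g-1}^2+\frac14D_g^2\ge8\Delta^2L_{g-1}D_g$ and $\frac14D_g^2\ge4\Delta^2D_g^2$. Each summand is therefore at least $4\Delta^2(L_g^2-L_{g-1}^2)$, and the expression is at least $(c_h+4\Delta^2)L_h^2$. Finally,
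$$1+\frac{c_h^2}\rho=c_h+\frac{(2-c_h)^2}4+\frac{c_h^2\Delta^2}2\le c_h+3\Delta^2.\qquad∎$$

**Theorem 8.** *For weighted completion times in the congestion model, batch local search with $k$ batches has ratio at most*
$$\frac4{1+k^{-2/3}/8}\le4-\tfrac49k^{-2/3}.$$

*Proof.* Let $X_h$ be the assignment of batch $h$, and let $X=X_1+\dots+X_k$. Put $D_h:=V(X_h)$ and $L_h:=D_1+\dots+D_h$.

Let job $j$ of batch $h$ use the item $a_j$. By (1), its marginal cost over the other jobs of the first $h$ batches is
$$\eta_{a_j}+\langle v_{a_j},L_h-v_{a_j}\rangle=\langle v_{a_j},L_h\rangle.$$
Local optimality thus implies
$$\langle v_{a_j},L_h\rangle\le\eta_a+\langle v_a,L_h\rangle\qquad\text{for every item }a=(j,i). \tag{4}$$

The dual fitting is:

- $v_0:=\frac1\rho\max_hc_hL_h$, with the maximum taken pointwise;
- $y_j:=\frac{c_h}\rho\langle v_{a_j},L_h\rangle$ for every job $j$ of batch $h$.

Multiply (4) by $c_h/\rho\le1/2$. Since $v_a\ge0$, this gives (3).

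For the objective, we apply Lemma 7 at every point $(e,t)$ and integrate:
$$\sum_jy_j-\frac12\|v_0\|^2=\frac1{2\rho}\Big(2\sum_hc_h\langle D_h,L_h\rangle-\frac1\rho\big\|\max_hc_hL_h\big\|^2\Big)\ge\frac1{2\rho}\Big(\|L_k\|^2+\sum_h\|D_h\|^2\Big).$$
All inner products between items are nonnegative, so $\|D_h\|^2\ge\eta(X_h)$. By (1), the objective is at least $C(X)/\rho$. ∎

## 6 Lower bounds on the recourse

Both constructions arrange jobs in $k$ layers whose sizes decrease by a factor of about $N$. The small layers are replaced so often that the large layers cannot afford to react.

### 6.1 Restricted identical machines

Fix $k\ge2$. Let $s:=\lceil k^{2/3}\rceil$ and $q:=1-1/s$. For $1\le h\le k$, let $\mu_h:=q^{h-1}$. Let $a_h:=\mu_h/s$ for $h<k$, and $a_k:=\mu_k$. Given $f\in\mathbb R^k$, define
$$H_h:=\sum_{g\le h}\frac{a_gf_g}{\mu_g},\qquad P:=\sum_ha_hf_h^2,\qquad Q:=\sum_ha_hH_h^2.$$

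**Lemma 9.** *There is an absolute constant $c_0$ such that, for every $k\ge2$, some vector $f$ with positive entries satisfies $Q/P>4-c_0k^{-2/3}$.*

*Proof.* We first allow $f$ to have signs. Let $\varphi_h:=\sin(\pi h/k)$, so that $\varphi_0=\varphi_k=0$. Choose $f$ such that $H_h=q^{-h/2}\varphi_h$. With $\Phi:=\sum_h\varphi_h^2$, we have $Q=\Phi/(sq)$.

Since $\mu_h/a_h\le s$ and $\sum_h\varphi_h\varphi_{h-1}=\Phi\cos(\pi/k)$,
$$P\le\frac sq\sum_{h=1}^k(\varphi_h-\sqrt q\,\varphi_{h-1})^2=\frac{s\Phi}q\Big((1-\sqrt q)^2+2\sqrt q\,\big(1-\cos\tfrac\pi k\big)\Big).$$
Using $s(1-\sqrt q)=1/(1+\sqrt q)$, we obtain
$$\frac PQ\le\frac1{(1+\sqrt q)^2}+\frac{\pi^2s^2}{k^2}=\frac14+O(k^{-2/3}).$$
Replacing $f$ by $|f|$ preserves $P$ and does not decrease $Q$. A small perturbation then makes all entries positive. ∎

**Theorem 10.** *For every $k\ge2$ and infinitely many $n$, there is an input on which every algorithm with ratio at most $4-c_0k^{-2/3}$ has recourse $\Omega_k(n^{1/(k-1)})$. This holds for randomized algorithms that know the input in advance. The input has $w_j=p_j$ and uses restricted identical machines, whose number depends only on $k$.*

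*Proof.* Take $f$ from Lemma 9. The set of machines is $M=[s]^{k-1}$. Given labels $z_1,z_2,\dots\in[s]$, define
$$M_h:=\{e\in M:e_g\ne z_g\text{ for all }g<h\}\quad(h\le k),\qquad M_{k+1}:=\emptyset.$$
Then $|M_h|=\mu_h|M|$ and $|M_h\setminus M_{h+1}|=a_h|M|$.

Let $B$ be a large multiple of all the integers $a_h|M|$, depending only on $k$, and let $N$ be a large integer. A *layer $h$* consists of $BN^{k-h}$ identical jobs, of total size $a_hf_h|M|$, that may use only the machines in $M_h$. The input is generated by calling $\mathrm{Play}(1)$.

> **Play$(h)$:**
> 1. Insert a new layer $h$.
> 2. If $h<k$, perform $N$ *rounds*. In each round, for $z_h=1,\dots,s$, call $\mathrm{Play}(h+1)$.
> 3. Delete this layer.

The number $n$ of jobs simultaneously present and the total number of arrivals are both $\Theta_k(N^{k-1})$. A *checkpoint* is a time at which a layer $k$ has just been fully inserted.

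*The optimum.* At a checkpoint, spread layer $h$ evenly over $M_h\setminus M_{h+1}$, which gives these machines load $f_h$. Since $w_j=p_j$, the cost of an assignment with loads $\ell_e$ is $\frac12\sum_e\ell_e^2+\frac12\sum_jp_j^2$. Here $\sum_jp_j^2=O_k(1/B)$. Therefore
$$\mathrm{OPT}\le\tfrac12|M|P+O_k(1/B). \tag{5}$$

*The algorithm.* At a checkpoint, define $G(e):=H_h$ for $e\in M_h\setminus M_{h+1}$. Then $\|G\|^2=|M|Q$. The cost of the algorithm is at least
$$\tfrac12\|\ell\|^2\ge\langle\ell,G\rangle-\tfrac12|M|Q. \tag{6}$$

Consider a job of layer $h<k$ and one round of its call. Over the checkpoints of this round, the labels $(z_h,\dots,z_{k-1})$ are uniformly distributed. Suppose that the job stays on one machine $e\in M_h$ throughout the round. Whichever machine this is, the average of $G(e)$ over these checkpoints equals
$$\bar G_h:=\frac1{\mu_h}\sum_{g\ge h}a_gH_g.$$
If the job moves, its contribution to $\langle\ell,G\rangle$ is still nonnegative. A job of layer $k$ always sees $G(e)=H_k=\bar G_k$.

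For each $h<k$, the input contains $(sN)^{h-1}\cdot BN^{k-h}\cdot N\ge N^k$ pairs consisting of a job of layer $h$ and a round of its call. With recourse $R$, the expected total number of moves is $O_k(RN^{k-1})$. So the expected fraction of these pairs in which the job moves is $O_k(R/N)$.

Exchanging the order of summation gives $\sum_ha_hf_h\bar G_h=Q$. The expected value of $\langle\ell,G\rangle$, averaged over all checkpoints, is therefore at least $(1-O_k(R/N))|M|Q$. By (6), some checkpoint has expected cost at least
$$\big(1-O_k(R/N)\big)\tfrac12|M|Q.$$

Compare this with (5). The inequality in Lemma 9 is strict, so for large enough $B$, a ratio of at most $4-c_0k^{-2/3}$ forces $R=\Omega_k(N)$. ∎

### 6.2 A converse for congestion models

Fix one of the two congestion models, with a fixed degree in the case of polynomial latencies. Let $\rho_k$ be the infimum of the ratios of deterministic $k$-batch algorithms in that model. Running time is not restricted.

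**Theorem 11.** *Let $k\ge2$ and $1\le\rho<\rho_k$. Every deterministic dynamic algorithm with ratio $\rho$ in this model has recourse $\Omega(n^{1/(k-1)})$. The constant depends only on the model, $k$ and $\rho$.*

*Proof.* The $k$-batch problem is a game of finite length, and is therefore determined. Since $\rho<\rho_k$, there are a resource set $E$ and an adversary strategy forcing the cost to exceed $\rho$ times the optimum.

Each batch has finitely many assignments, so this strategy has only finitely many histories, say $K$. Choose constants $g_0>0$ and $g_1\ge0$ such that every complete history satisfies
$$\text{cost}-\rho\,\mathrm{OPT}\ge g_0,\qquad\rho\,\mathrm{OPT}\le g_1.$$

*Bundled games.* Let $N\ge2$. We play this game on $N^{k-1}$ disjoint copies of $E$. At stage $h$, the copies are partitioned into *$h$-bundles*. A $1$-bundle is a single copy. The copies in an $h$-bundle share the same recorded history for the first $h-1$ batches.

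For each $h$-bundle, take the batch that the adversary prescribes after this history. For each job in that batch, insert one job that acts on all copies in the bundle at once. Its strategies are the unions, over these copies, of a single original strategy. Its weights and processing times are those of the original job. This is a legal job in the model. The jobs inserted at stage $h$ form *layer $h$*.

Once layer $h$ is inserted, *record* its current assignment. If $h<k$, group the $h$-bundles with equal records for batches $1,\dots,h$ into groups of $N$, leaving at most one smaller group per history. These groups are the $(h+1)$-bundles.

An $h$-bundle contains at most $N^{h-1}$ copies. The number $b_h$ of $h$-bundles satisfies $b_{h+1}\le b_h/N+K$, so $b_h\le N^{k-h}+2K$. Hence layer $h$ has $O(N^{k-h})$ jobs, and $n=O(N^{k-1})$.

*The algorithm must leave its records.* Suppose that all $k$ layers have been inserted and layer $k$ has just been recorded. Within a $k$-bundle, all copies carry the same instance, and one optimal assignment can be used in all of them. The overall optimum is therefore at most the sum of the optima of the copies.

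Let $\phi$ be the fraction of copies on which the current assignment differs from the records. Costs add over copies, and the algorithm has ratio $\rho$. So $0\ge(1-\phi)g_0-\phi g_1$, that is,
$$\phi\ge\phi_0:=\frac{g_0}{g_0+g_1}.$$
Layer $k$ agrees with its record. Hence some layer $h<k$ differs from its record on at least a fraction $\phi_0/k$ of the copies. One job of that layer affects at most $N^{h-1}$ copies. Since its last recording, layer $h$ has thus seen at least $(\phi_0/k)N^{k-h}$ moves.

*Repeating the game.* Now delete layers $h+1,\dots,k$ and record layer $h$ afresh. The jobs of layer $h$ depend only on the records of earlier layers, which we keep. So every copy again has a valid history of $h$ batches. Form new bundles, insert and record layers $h+1,\dots,k$ as before, and repeat.

Each repetition uses $O(N^{k-h-1})$ arrivals and accounts for $\Omega(N^{k-h})$ moves. No move is counted twice, because a layer is recorded afresh whenever its moves are counted. After enough repetitions the initial arrivals are negligible, and the recourse is $\Omega(N)=\Omega(n^{1/(k-1)})$. ∎

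## 7 The resulting thresholds

**Theorem 12.** *The following hold for $R||\sum w_jC_j$ with arrivals and departures.*

1. *For $0<\varepsilon\le1$, a deterministic polynomial-time algorithm has ratio $4+\varepsilon$ and recourse $O(\varepsilon^{-2})$.*
2. *There are absolute constants $c_1,c_2>0$ such that, for $0<\varepsilon\le2/9$, a deterministic algorithm has ratio $4-\varepsilon$ and recourse $O_\varepsilon(n^{c_1\varepsilon^{3/2}})$. Every randomized algorithm with this ratio has recourse $\Omega_\varepsilon(n^{c_2\varepsilon^{3/2}})$ for infinitely many $n$.*

*The same bounds on ratio and recourse hold in the congestion model.*

*Proof.* For the first statement, apply Theorem 3 with $r=2$ to the greedy algorithm and rescale $\varepsilon$.

For the second, let $k=\lfloor(2/(9\varepsilon))^{3/2}\rfloor$. Theorem 8 gives a $k$-batch algorithm with ratio at most $4-2\varepsilon$. Theorem 6, with small enough accuracy parameter, turns it into a dynamic algorithm with ratio $4-\varepsilon$. For the lower bound, use Theorem 10 with the least $k\ge2$ satisfying $c_0k^{-2/3}\le\varepsilon$. ∎

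**Remark.** The algorithm in the second statement computes exact local optima, and we make no claim about its running time.

**Theorem 13.** *Consider deterministic algorithms of unrestricted running time.*

1. *In either congestion model, if $k\ge2$ and $1/k\le\theta<1/(k-1)$, then the infimum of the ratios attainable with recourse $O(n^\theta)$ is $\rho_k$.*
2. *For latencies of degree at most $d$, every ratio above $\gamma_{d+1}=(2^{1/(d+1)}-1)^{-(d+1)}$ is attainable with constant recourse. Every fixed ratio below $\gamma_{d+1}$ requires recourse $n^{\Omega(1)}$.*

*Proof.* The first statement combines Theorems 6 and 11. The upper bound in the second is Theorem 3 applied to the greedy algorithm.

By Theorem 11, it remains to show that $\liminf_k\rho_k\ge\gamma_r$ for $r=d+1$. We use a congestion version of the known tournament lower bound (see [Car08]). Take $2^k$ resources with latency $x^d$. Batch $h$ is a single job of weight $2^{h/r}$. Its two strategies are the two halves of the set chosen by the previous job, or of all resources if $h=1$.

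The unchosen halves are disjoint, so $\mathrm{OPT}\le k2^k$. For each $h<k$, the algorithm leaves $2^{k-h-1}$ resources with load $\sum_{g\le h}2^{g/r}$. These resources cost $2^k\gamma_r(1-2^{-h/r})^r$ in total. Hence
$$\rho_k\ge\frac{\gamma_r}k\sum_{h<k}(1-2^{-h/r})^r\longrightarrow\gamma_r.\qquad∎$$

## 8 Concluding remarks

For weighted completion times, the online ratio $4$ separates the guarantees that can be maintained with constant recourse from those that need polynomial recourse. The equilibria and local optima mentioned in the introduction all lie on the expensive side. For polynomial latencies and deterministic algorithms, the online ratio plays the same role in every degree.

Several questions remain open. A single rebuild may move many jobs, and we do not know whether ratio $4+\varepsilon$ is possible with a constant number of moves at every update. We have determined the order of $4-\rho_k$ for weighted completion times, but not the individual values $\rho_k$. Finally, the converse in Section 6.2 uses jobs that occupy many resources. For $\ell_r$ load balancing with one machine per job, the deterministic threshold may be lower than $\gamma_r$.
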